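# Annealed Distributed Newton-like Neural Networks Can Switch Exponentially Often in Binary Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed Newton-like neural network of Anderson and Martínez for resource allocation with on/off devices, with locally designed cost curvatures and a geometrically decreasing temperature. For every fixed tuning and every large even $n$, we construct an instance with $n$ agents and $O(n\log n)$-bit data in which one device switches at least $2^{n/2-1}-1$ times. This happens from every start near the center of the hypercube with small auxiliary state. The communication graph is two cliques joined by an edge. We also show that predicting the final allocation is PSPACE-hard, on unweighted graphs that depend only on $n$. Both results extend to the gradient version of the distributed dynamics at arbitrarily high gain. In contrast, the infinite-gain limit of the centralized Hopfield network, with the same curvatures, switches at most $n^4$ times when its switches occur one at a time.

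## 1 Introduction

Many devices that could help regulate a power grid can only be on or off. Dispatching them is a binary optimization problem, and in a large population one would like to solve it through communication between neighbors. Such a method is useful only if its tentative decisions settle quickly. The number of times a decision is reversed is a natural measure of this, since it does not change when the dynamics are sped up or time is reparametrized.

Hopfield networks treat a binary program by descending an energy on the hypercube [5]. Anderson and Martínez [1] apply this idea to a sum of local costs plus a squared mismatch. They weight the gradient by the truncated Hessian inverse of [7] and distribute the mismatch through an auxiliary variable. For the resulting dynamics, called NNN-d, they give an asymptotic convergence theorem without a rate. Annealed NNN-d is the best of the neural methods in their experiments. We ask whether its decisions always settle in time polynomial in the input length.

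The closest earlier results are those of Šíma and Orponen. They build a binary counter from a continuous symmetric Hopfield network [8] and use such networks to simulate polynomial-space computation [9]. We borrow their plan of counting with units of rapidly increasing strength. Related counting behavior appears in externally driven systems of bistable elements [12], and hardness of predicting an optimization algorithm is known for the simplex method [2,4]. Exponential lower bounds for gradient descent on specially designed objectives appear in [3]. The Hopfield constructions store their programs in a designed matrix of pairwise couplings. That freedom is absent in [1], where the quadratic cost is diagonal plus rank one and the graph is unweighted. We show that the devices' own sizes and costs are enough to store a program.

We make three contributions.

1. In the infinite-gain limit of the centralized Hopfield network, sufficiently concave local costs allow at most $n^4$ switches, provided switches are isolated and never simultaneous (Theorem 1).
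2. Annealed NNN-d can switch $2^{n/2-1}-1$ times, even when each agent could read its optimal decision from the sign of its own cost (Theorem 2).
3. Predicting the output of annealed NNN-d is PSPACE-hard (Theorem 3), although the decision version of the allocation problem is in NP.

The lower bounds hold for every fixed tuning and include the initialization recommended in [1]. They use a local curvature design, device sizes spanning an exponential range, and the annealing option that lowers the temperature. All proofs are in the Appendix.

## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{logit}x=\log(x/(1-x))$. The total variation of a function on $[0,\infty)$ is denoted by $\operatorname{TV}$. For a scalar, the truncation of [7] is $|H|_m=\max\{|H|,m\}$.

Let $L$ be the Laplacian of a connected unweighted graph, and put $G(t)=e^{-tL^2}$. Expansion in eigenvectors shows that $G_{ii}$ is positive and nonincreasing. Together with the Cauchy–Schwarz inequality, it also gives
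$$
\sup_t|(G(t)v)_i|\le\|v\|,\qquad \operatorname{TV}\big((Gv)_i\big)\le\|v\|. \tag{1}
$$

**Definition 1** ***(Two-Clique Graph).*** A two-clique graph consists of cliques $\mathcal A$ and $\mathcal B$, each with $N=n/2$ nodes. The edges between them form a nonempty union of vertex-disjoint complete bipartite graphs $K_{r,r}$, called *blocks*. We write $r(i)$ for the number of neighbors of node $i$ in the other clique.

Let $\chi$ equal $1$ on $\mathcal A$ and $-1$ on $\mathcal B$, and let $R=\|L\chi\|$, so that $R^2=4\sum_i r(i)^2$. The second eigenvalue $\lambda$ of $L$ satisfies
$$
0<\lambda\le \frac{\chi^\top L\chi}{2N}\le \frac{R^2}{4N}. \tag{2}
$$
All later eigenvalues are at least $N$, since this already holds without the blocks. Let $\phi$ be the projection of $\chi$ on the eigenspace of $\lambda$. The *fast part* of a vector is its component orthogonal to $\mathbf 1$ and $\phi$.

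## 3 Problem Statement and Dynamics

The allocation problem of [1] is
$$
\mathcal P1:\quad \min_{x\in\{0,1\}^n}\ \sum_i f_i(x_i)+\frac\gamma2(p^\top x-P_r)^2,
$$
where $f_i(x_i)=\frac{a_i}{2}(x_i-b_i)^2$ up to a constant. Only the increments $c_i=f_i(1)-f_i(0)$ matter on the feasible set, so the curvatures $a_i$ are design choices. We take $p_i>0$ and write
$$
a_i=-\gamma p_iw_i,\qquad \delta_i=-w_ib_i,\qquad\text{so that}\qquad c_i=-\gamma p_i(\delta_i+w_i/2). \tag{3}
$$

The distributed formulation uses an auxiliary state $y$ and local mismatches $\sigma=(p_ix_i)_i+Ly-(P_r/n)\mathbf 1$. Define
$$
\begin{aligned}
\xi_i&=\delta_i+w_ix_i-\sigma_i, & Z_i&=\frac1{x_i(1-x_i)},\\
F_i&=\gamma p_i\xi_i-\frac T\tau\operatorname{logit}x_i, \qquad& H_i&=a_i+\gamma p_i^2+\frac T\tau Z_i .
\end{aligned}
$$
Here $-F_i$ and $H_i$ are the first and second derivatives in $x_i$ of the energy in [1, Section 5]. In this notation NNN-d reads
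$$
\dot x_i=\frac{F_i}{TZ_i|H_i|_m},\qquad \dot y=-\alpha\gamma L\sigma . \tag{4}
$$

We consider three variants.

- **(A) Annealed NNN-d.** The temperature is $T(t)=T_0\beta^{-\lfloor t/t_d\rfloor}$ with $\beta>1$, as in Algorithm 1 of [1].
- **(G) Gradient version.** The factor $|H_i|_m$ is replaced by $1$, and $T$ is any constant in $(0,T_0]$.
- **(F) Fixed-temperature NNN-d.** The temperature is $T=T_0$.

A *switch* is a passage of some $x_i$ from $[0,1/4]$ to $[3/4,1]$, or back.

**Assumption 1** ***(Local Design).*** There is a constant $\omega>1$ with $w_i=\omega p_i$, that is, $a_i=-\omega\gamma p_i^2$, for all $i$.

In [1] the curvatures are chosen to make the energy concave in $x$ at the center. For NNN-d this means $a_i<-\gamma p_i^2-4T/\tau$. All our instances satisfy this inequality.

**Assumption 2** ***(Unbiased Start).*** The initial condition satisfies $x(0)\in[1/4,3/4]^n$ and $\|y(0)\|\le1$.

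The positive *tuning constants* $\alpha,\beta,\gamma,m,T_0,\tau,t_d,\omega$ are fixed, with $\gamma$ and $\omega$ rational. The one exception is variant (F), where $\alpha$ will be chosen small depending on the instance. Constants in $O(\cdot)$ depend only on the tuning.

## 4 Centralized Hopfield Network

We first consider agents that know the exact mismatch $\bar\sigma=p^\top x-P_r$. In the classical Hopfield network, divide the internal state of agent $i$ by $\gamma p_i$ and replace the logistic function by its limit as $T\to0$. This gives the infinite-gain model
$$
\dot u_i=-\frac{u_i}{\tau}+\delta_i+w_ix_i-\bar\sigma,\qquad
x_i=\begin{cases}1,&u_i>0,\\0,&u_i<0.\end{cases} \tag{5}
$$
Call a solution *regular* if the times at which a coordinate of $u$ vanishes are positive and isolated, and only one coordinate vanishes at each of them.

**Theorem 1** ***(Few Switches with Exact Mismatch).*** If $w_i>p_i>0$ for all $i$, then every regular solution of (5) has at most $n^4$ switches.

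The bound does not depend on the size of the data. In this model, exponentially large device sizes do not by themselves produce long transients.

## 5 Distributed Newton-like Neural Network

In this section and its proofs, time is measured in units of $1/(\alpha\gamma)$. Then (4) gives
$$
\dot\sigma=-L^2\sigma+(p_i\dot x_i)_i . \tag{6}
$$
Agent $i$ behaves like a relay that turns on when $\sigma_i<\delta_i$ and off when $\sigma_i>\delta_i+w_i$.

We store each bit in two devices of nearly equal size, one in each clique. Setting the bit turns one on and the other off. The total output barely changes, but the local mismatches become positive in $\mathcal A$ and negative in $\mathcal B$. This disagreement clears every smaller bit. As it slowly decays, it crosses the threshold of another device, which determines the next bit to be set.

**Definition 2** ***(Program and Run).*** A *program* with $K<N$ bits on a two-clique graph consists of:

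- distinct nodes $A_1,\dots,A_K\in\mathcal A$, no two in the same block;
- distinct nodes $B_1,\dots,B_K\in\mathcal B$, in no block;
- integers $\vartheta_1,\dots,\vartheta_K$, and an affine function $s(X)=s_0+\sum_kq_kX_k$ with integer coefficients.

The *score* of bit $k$ in state $X\in\{0,1\}^K$ is
$$
z_k(X)=\frac{\vartheta_k+s(X)}{\phi_{A_k}} .
$$
A *run with gap* $g\in(0,1/2]$ is a sequence $X^0=0,X^1,\dots,X^J$ with the following properties. Each state but the last has a zero bit $k$ such that $gz_k\ge N$ and $z_j\le(1-g)z_k$ for every other zero bit $j$. The next state is obtained by setting bit $k$ and clearing bits $1,\dots,k-1$. In the last state, $\vartheta_j+s(X^J)\le-N$ for every zero bit $j$.

To turn a program into an instance, choose an integer $S\ge N$ that bounds every $|\vartheta_k|$ and $|s_0|+\sum_k|q_k|$. Put
$$
\pi_k=SN^{3k}\quad(0\le k\le K+1),\qquad M=\pi_{K+1},\qquad \eta=M^{-2}.
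$$
Choose one further node of $\mathcal A$, the *starter*, and call all remaining nodes *idle*. Assign the following data, with $w_i=\omega p_i$.

| Agent | $p_i$ | $\delta_i$ | Value in state $X$ |
|---|---|---|---|
| $A_k$ | $\pi_k$ | $\vartheta_k$ | $X_k$ |
| $B_k$ | $\pi_k+nq_k$ | $\pi_k/(4N)-w_i$ | $1-X_k$ |
| starter | $M$ | $10M$ | $1$ |
| idle | $\pi_1$ | $-10M$ | $0$ |

Finally, set $P_r=M+\sum_kp_{B_k}+ns_0$. At the binary vector representing $X$, the mean of $\sigma$ equals $-s(X)$.

We say that $A_k$ and $B_k$ have *level* $k$. An agent is *parked* at $0$ or $1$ if $x_i$ is within $\eta$ of that value. Asymptotic notation refers to $N\to\infty$ and is uniform over initial conditions and steps of the run. For example, $p_{B_k}=(1+o(1))\pi_k$, and $\sum_ip_i\le2M$ for large $N$.

**Lemma 1** ***(Relay Behavior).*** There is a constant $C\ge1$ such that the following hold for large $N$, with $\Delta=C\log M$, in variants (A) and (G).

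1. If $x_i\in[\eta,1-\eta]$ and $|\xi_i|\ge1$, then $\dot x_i$ has the sign of $\xi_i$.
2. If $\xi_i\ge1$ on $[t,t+\Delta]$, then agent $i$ is parked at $1$ at time $t+\Delta$. If $\xi_i\le-1$ there, it is parked at $0$.

Both statements hold in (F) if $\alpha$ is small enough. In (A), if $\xi_i\ge1$ for all large times then $x_i\to1$, and if $\xi_i\le-1$ for all large times then $x_i\to0$.

**Lemma 2** ***(Response of the Graph).*** Suppose $R=o(N)$ and $\lambda^2\Delta=o(1)$. Then $\|\phi-\chi\|=o(1)$, and for some $\kappa>0$,
$$
\phi_i=\frac{\kappa\chi_i}{N+2r(i)-\lambda}. \tag{7}
$$
Let $j$ be one of the $A_k$, and let $i\ne j$ be one of the $A_k$ or $B_k$. Put $h(t)=(1-e^{-N^2t})/N$. For $t\le2\Delta$,
$$
G_{ij}(t)=\begin{cases}(1+o(1))\,h(t),&i\in\mathcal A,\\ o(1)\,h(t),&i\in\mathcal B.\end{cases} \tag{8}
$$
For all $t\ge0$,
$$
G_{ij}(t)=\rho(t)+\frac1{2N}\begin{cases}1+e^{-\lambda^2t}-2e^{-N^2t},&i\in\mathcal A,\\ 1-e^{-\lambda^2t},&i\in\mathcal B,\end{cases} \tag{9}
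$$
where $\rho(0)=0$ and $\operatorname{TV}(\rho)=o(1/N)$.

**Proposition 1** ***(Execution of a Program).*** Consider programs having runs with gap $g$, where $R=o(N)$ and $\lambda^2\log M=o(g)$. Let Assumptions 1 and 2 hold, and use variant (A), variant (G), or variant (F) with $\alpha$ small enough. For large $N$ there are times $t^0<\dots<t^J$, at least $3/\lambda^2$ apart, at which all agents are parked according to $X^0,\dots,X^J$, respectively. They remain parked after $t^J$. In (A), $x(t)$ converges to the binary vector representing $X^J$.

## 6 Hard Instances

We now apply Proposition 1 to two programs, and return to the time units of (4).

### 6.1 Exponentially Many Switches

**Theorem 2** ***(Exponential Transients).*** Fix the tuning constants. For every sufficiently large even $n$, there is an instance satisfying Assumption 1, with $O(n\log n)$-bit data, on two cliques joined by one edge, with the following properties.

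1. In (A) and (G), from every start satisfying Assumption 2, one agent switches at least $2^{n/2-1}-1$ times. It still switches after time $n^22^{n/2}/(16\alpha\gamma)$.
2. The same holds in (F) if $\alpha$ is small enough, depending on $n$.
3. The unique solution of $\mathcal P1$ has $x_i=1$ exactly when $c_i<0$. Variant (A) converges to it.

In (G), one instance works for all $T\le T_0$. The lower bound therefore persists at arbitrarily high gain, the regime modeled by Theorem 1 for the centralized network.

### 6.2 Predicting the Allocation

In the next construction the exact mismatch $-ns(X)$ carries data in its digits. Encoding digits by geometric weights in a squared mismatch goes back to the converter of Tank and Hopfield [11].

**Theorem 3** ***(Hardness of Prediction).*** Fix the tuning constants. There is a polynomial-time map from quantified Boolean formulas to instances satisfying Assumption 1, with the following properties.

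1. The graph is a two-clique graph that depends only on $n$.
2. In (A), from every start satisfying Assumption 2, $x(t)$ converges to the same binary vector $x^\infty$. In (G), every coordinate eventually stays within $1/4$ of $x^\infty$.
3. A designated coordinate of $x^\infty$ equals $1$ exactly when the formula is true.

Hence predicting the final decision of one device is PSPACE-hard.

Unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm can therefore predict the output, even with an exact solver for $\mathcal P1$ as a subroutine.

**Remark 1** ***(Scope).*** Algorithm 1 of [1] also allows annealing by increasing $\tau$, which we do not treat. Our instances do not satisfy the stronger condition $a_i<-\gamma\|p\|^2$ used there for the centralized network. The results do not exclude bounds polynomial in the magnitude of the data.

## 7 Conclusion

Replacing the exact mismatch by local estimates lets a disagreement between two groups of agents reset their devices repeatedly. Under the local design and geometric cooling, this forces exponentially many switches for every fixed tuning and makes the output PSPACE-hard to predict. A polynomial settling bound in this setting must therefore restrict the range of the device sizes, restrict the graph, or adapt the tuning to the instance. It remains open which graphs admit a polynomial switch bound for arbitrary data.

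## Appendix

### Proof of Theorem 1

A coordinate of (5) can reach zero from below only if its forcing is positive. So $\bar\sigma<\delta_i$ just before $i$ turns on. Likewise $\bar\sigma>\delta_j+w_j$ just before $j$ turns off, and hence $\bar\sigma>\delta_j$ just afterwards.

We use a no-passing argument in the spirit of [6]. Say that $i$ *dominates* $j$ if $\delta_i>\delta_j$ and $\delta_i+w_i>\delta_j+w_j$. Whenever $u_i=u_j$, regularity shows that both are nonzero, so $x_i=x_j$. If $i$ dominates $j$, this gives $\dot u_i>\dot u_j$. For such a pair, $u_i-u_j$ changes sign at most once.

Divide the switches into maximal *sweeps* in one direction. Each sweep has at most $n$ switches. Suppose an off-sweep ends with $j$ and the next on-sweep ends with $i$. Since $\bar\sigma$ increases during the on-sweep, $j$ stays off and $\delta_j<\delta_i$. At the switch of $j$ we have $u_i<0=u_j$, and at the switch of $i$ we have $u_i=0>u_j$. So either $w_i<w_j$, or $i$ dominates $j$ and this pair has used its only sign change. The substitution $x\mapsto\mathbf 1-x$ gives the corresponding alternative for an on-sweep followed by an off-sweep.

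Thus the width $w$ of the last agent decreases strictly from one sweep to the next, with at most $\binom n2$ exceptions. There are at most $n\left(\binom n2+1\right)$ sweeps, and so at most $n^4$ switches. ∎

### Bounds used in the remaining proofs

By (6),
$$
\sigma_i(t)=\big(G(t-t_0)\sigma(t_0)\big)_i+\sum_jp_j\int_{t_0}^tG_{ij}(t-t')\,dx_j(t').
$$
Call the $j$th summand the *influence* of $j$ on $i$. Integration by parts and (1) give the following bounds.

- **(I1)** Its magnitude is at most $2p_j\sup|x_j-x_j(t_0)|$. The same bound holds for the fast part.
- **(I2)** For $i\ne j$, its magnitude is at most $p_j\operatorname{TV}(G_{ij})$.
- **(I3)** For $i=j$, it lies between $-p_j(1-x_j(t))$ and $p_jx_j(t)$, because $G_{jj}$ is positive and nonincreasing.

Agents that stay parked have total influence at most $4/M$ on any node. Also $\|\sigma(0)\|\le4M$, so $|\sigma_i|\le8M$ and $|\xi_i|=O(M)$ at all times. In particular, the starter always has $\xi_i\ge1$ and idle agents always have $\xi_i\le-1$.

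### Proof of Lemma 1

We drop the index $i$ and use the time of (4). For (A) and (G), this changes $\Delta$ only by a constant factor.

On $[\eta,1-\eta]$ and for large $N$,
$$
\frac T\tau|\operatorname{logit}x|\le\frac{2T_0}{\tau}\log M\le\frac{\gamma p}{2},
$$
because $p\ge SN^3/2$ and $\log M=O(\log S+N\log N)$. This proves statement 1. It also shows that $F\ge1$ whenever $\xi\ge1$ and $x\le1-\eta$. By symmetry, it is enough to prove the other claims for $\xi\ge1$.

*Variant (A).* The quantity $Z$ increases only when $x$ moves away from $1/2$. The logarithmic term then opposes the motion, so $|F|=O(M^2)$. Since $|dZ/dx|\le Z^2$,
$$
\dot Z\le O(M^2)\frac{Z}{T|H|_m}.
$$
Whenever $TZ/\tau\ge2(\omega-1)\gamma p^2$, we have $|H|_m\ge TZ/(2\tau)$ and hence $\dot Z\le O(M^2/T^2)$. Because $T$ decreases geometrically,
$$
Z(t)\le Z^*(t):=C_1M^2/T(t)^2
$$
for a constant $C_1$. We take $C_1$ large enough that $Z^*\ge2M^2$.

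Suppose $\xi\ge1$ on $[t,t+(j+1)t_d]$ and the agent is not parked at $1$ at the end. By statement 1, $x<1-\eta$ throughout. So $x$ increases, and $Z\le Z^*(t)$ on the whole interval. During its last $t_d$ units, $T\le\beta^{-j}T(t)$ and
$$
1/\dot x\le TZ|H|_m\le O(M^2)TZ+T^2Z^2/\tau .
$$
Over the set $\{Z\le Z^*\}$ we have $\int Z\,dx\le2\log Z^*$ and $\int Z^2dx\le8Z^*$. Therefore
$$
t_d\le\beta^{-j}\,O\big(M^2T(t)\log Z^*(t)+M^2\big)=\beta^{-j}O(M^3).
$$
This fails for some $j=O(\log M)$, which proves statement 2.

Finally, $T|\operatorname{logit}x|\le T\log Z^*\to0$. If $\xi\ge1$ for all large times, then eventually $F\ge1$. The denominator in (4) is bounded on compact subsets of $(0,1)$, so $x\to1$.

*Variant (G).* The variable $u=T\operatorname{logit}x$ satisfies $\dot u=\gamma p\xi-u/\tau$, so $|u|=O(M^2)$. After a time $O(\log M)$ with $\xi\ge1$, we have $u\ge\tau\gamma p/2\ge T\log(1/\eta)$. Hence $x\ge1-\eta$.

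*Variant (F).* Motion away from $1/2$ requires $(T/\tau)|\operatorname{logit}x|\le\gamma p|\xi|=O(M^2)$. So $x$ stays in a compact subset of $(0,1)$ that does not depend on $\alpha$. Statement 2 then holds with some finite delay $\Delta_0$ independent of $\alpha$. In the units of Section 5 this delay is $\alpha\gamma\Delta_0$, which is at most $\log M$ for small $\alpha$. ∎

### Proof of Lemma 2

The vector $\chi-\phi$ lies in eigenspaces with eigenvalues at least $N$, so $\|\chi-\phi\|\le R/N$. Write $L=NI+L_c-\Pi$, where $L_c$ is the Laplacian of the blocks and $\Pi=(\mathbf 1\mathbf 1^\top+\chi\chi^\top)/2$. Then
$$
((N-\lambda)I+L_c)\phi=\kappa\chi,\qquad \kappa=\chi^\top\phi/2>0.
$$
On a block $K_{r,r}$ we have $L_c\chi=2r\chi$, which gives (7).

Let $v(t)$ be column $j$ of $G(t)$. Since $\Pi^2=N\Pi$,
$$
\dot v=-(NI+L_c)^2v+(NI+L_c)\Pi v+\Pi L_cv .
$$
Restrict this equation to the block of $i$, or to $i$ alone if it is in no block. That set does not contain $j$, so $v(0)$ vanishes on it. Using $\mathbf 1^\top v=1$, the solution there is $v=(h\mathbf 1+d\chi)/2$, where $\nu=N+2r(i)$ and
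$$
\dot d=-\nu^2d+\big(G(t)(\nu\chi+L\chi)\big)_j,\qquad d(0)=0 .
$$
Note that $\nu=(1+o(1))N$. By (1), the forcing equals $\nu(e^{-\lambda^2t}+\epsilon(t))$ with $\sup|\epsilon|+\operatorname{TV}(\epsilon)=O(R/N)$. Thus
$$
d(t)=\int_0^t\nu e^{-\nu^2(t-t')}\big(e^{-\lambda^2t'}+\epsilon(t')\big)\,dt'.
$$
For $t\le2\Delta$ the bracket is $1+o(1)$, so $d=(1+o(1))h$. This is (8).

For general $t$, the first term of the bracket contributes
$$
\frac{\nu}{\nu^2-\lambda^2}\big(e^{-\lambda^2t}-e^{-\nu^2t}\big).
$$
This differs from $(e^{-\lambda^2t}-e^{-N^2t})/N$ by a function of variation $o(1/N)$, because $e^{-N^2t}-e^{-\nu^2t}$ is unimodal with maximum $o(1)$. The second term contributes $1/\nu$ times the convolution of $\epsilon$ with a probability density. Its variation is also $o(1/N)$. This proves (9). ∎

### Proof of Proposition 1

By Lemma 1, an agent parked at $0$ stays parked while $\sigma_i\ge\delta_i+2$. An agent parked at $1$ stays parked while $\sigma_i\le\delta_i+w_i-2$. In particular:

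- **(P1)** $A_j$ stays parked at $0$ while $\sigma_{A_j}\ge\vartheta_j+2$.
- **(P2)** $B_j$ stays parked at $1$ while $\sigma_{B_j}\le\pi_j/(5N)$.
- **(P3)** $A_j$ stays parked at $1$, and $B_j$ at $0$, while its own mismatch has magnitude at most $\pi_j/2$.

The starter and the idle agents are parked from time $\Delta$ on. Define the slow amplitude $c=\phi^\top\sigma/\|\phi\|^2$. It satisfies
$$
\dot c=-\lambda^2c+\sum_i\frac{\phi_ip_i}{\|\phi\|^2}\dot x_i,\qquad \|\phi\|^2=(2+o(1))N. \tag{10}
$$

Call the network *ready in state $X$* if all agents are parked according to $X$ and
$$
\|\sigma+s(X)\mathbf 1-c\phi\|\le3,\qquad c\ge3S,\qquad c\le2\pi_j/N\ \text{ whenever }X_j=1 .
$$
We show that the network becomes ready in each state of the run. The same bounds are restored at every step, so errors do not accumulate.

**Step 1: clearing lower bits.** Let $1\le k\le K+1$, and let $X$ have $X_1=\dots=X_{k-1}=0$. Suppose that, on an interval of length $1/\lambda^2$, the starter, the idle agents and all levels at least $k$ are parked according to $X$, and that
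$$
\frac{\pi_k}{25N}\le c\le\frac{2\pi_k}{N}. \tag{11}
$$
We claim that the network is ready in state $X$ at the end of the interval.

The interval is longer than $3\Delta$. After its first $\Delta$ units, the fast part present at its start has norm at most $8M\sqrt n\,e^{-N^2\Delta}\le1$. The mean of $\sigma$ is $O(\pi_{k-1})$. By (I1), from then on
$$
\sigma_i=c\phi_i+O(\pi_{k-1}),\qquad c\ge N^2\pi_{k-1}/25 .
$$
Hence $\xi_{A_j}\le-1$ and $\xi_{B_j}\ge1$ for all $j<k$. After $2\Delta$ units, these agents are parked according to $X$. After $3\Delta$ units, the fast part has norm at most $2$, and the mean of $\sigma$ is within $2/(nM)$ of $-s(X)$. The required bounds on $c$ follow from (11).

**Step 2: starting.** Integrate (10) by parts. The starter's contribution to $c(t)$, including its part of $c(0)$, is
$$
(1+o(1))\frac M{2N}\Big(x_i(t)-\int_0^t\lambda^2e^{-\lambda^2(t-t')}x_i(t')\,dt'\Big).
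$$
For $1\le\lambda^2t\le2$, the bracket lies in $[e^{-2}-\eta,1]$. All other contributions are $O(\pi_K)=o(M/N)$. Step 1 with $k=K+1$ makes the network ready in state $0$.

**Step 3: selecting a bit.** Suppose the network is ready in state $X$ at time $t_0$, and the run next sets bit $k$. Call $A_j$ *waiting* if $j\ne k$ and $X_j=0$. Define the baseline
$$
c^0(t)=c(t_0)e^{-\lambda^2(t-t_0)},\qquad \sigma^0(t)=-s(X)\mathbf 1+c^0(t)\phi .
$$
Then $\sigma^0_{A_j}-\vartheta_j=\phi_{A_j}(c^0-z_j)$, and $c^0(t_0)\ge3S>z_k$.

Let $t_1$ be the first time after $t_0$ at which $\pi_kx_{A_k}=\sqrt N$. Until $t_1$, and while the other agents are parked, (I1) gives $\sigma_i=\sigma_i^0+O(\sqrt N)$. As long as $c^0\ge(1-g/2)z_k$,
$$
\sigma^0_{A_j}\ge\vartheta_j+N/3\qquad\text{for every waiting }A_j. \tag{12}
$$
During this period, (P1)–(P3) and readiness keep every agent except $A_k$ parked.

If $c^0$ reaches $(1-g/4)z_k$ before $t_1$, then $\xi_{A_k}\ge N/5-O(\sqrt N)\ge1$ from that moment, so $t_1$ follows within time $\Delta$. Since $\lambda^2\Delta=o(g)$, we have $(1-g/4)e^{-3\lambda^2\Delta}\ge1-g/2$. Thus $t_1$ is finite, and (12) holds through $t_1+2\Delta$.

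When $A_k$ first leaves its parked position, $\sigma_{A_k}\le\vartheta_k+2$ and $\sigma_{A_k}=\sigma^0_{A_k}+O(1)$. Since $c^0$ decreases, for all $t\ge t_1$,
$$
\sigma^0_{A_k}\le\vartheta_k+O(1),\qquad \sigma_i^0=O(S)\ \text{ for all }i. \tag{13}
$$

**Step 4: $A_k$ turns on.** We claim that on $[t_1,t_1+2\Delta]$:

- (a) the waiting agents, $B_k$, and all levels above $k$ stay parked;
- (b) $\xi_{A_k}\ge1$.

We assume these up to time $t$ and show that the inequalities preserving them are strict at $t$. The same estimates apply at $t=t_1$, so the claim follows by continuity.

Under (b), $x_{A_k}$ increases until it is parked at $1$ at a time $t_2\le t_1+\Delta$, and it then stays parked. The function
$$
U(t)=\pi_k\int_{t_1}^{\min(t,t_2)}h(t-t')\,dx_{A_k}(t')
$$
is nonnegative, nondecreasing and at most $\pi_kx_{A_k}(t)/N$. By (8), and up to $O(\sqrt N)$, the influence of $A_k$ is $(1+o(1))U$ on the other $A_j$ and $o(U)$ on the $B_j$.

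Agents of lower level may also move. If any has left its parked position by time $t$, let $\ell<k$ be the highest level at which this has happened. Consider the first moment at which an agent of level $\ell$ left. The baseline, the error terms and the levels below $\ell$ contributed only $O(\pi_{\ell-1})$ to its mismatch.

- If the agent was $A_\ell$, it was not waiting, so (P3) gives $U\ge\pi_\ell/3$.
- If it was $B_\ell$, then (P2) or (P3) gives $o(1)\,U\ge\pi_\ell/(6N)$.

In both cases $\pi_\ell/N=o(U(t))$. By (I2) and (9), the levels up to $\ell$ therefore have total influence $O(\pi_\ell/N)=o(U(t))$ on $A_k$ and on each waiting agent.

For a waiting agent, (12) now gives
$$
\sigma_{A_j}\ge\vartheta_j+N/3-O(\sqrt N)+(1-o(1))U>\vartheta_j+2 .
$$
For $A_k$, (I3) and (13) give
$$
\xi_{A_k}\ge(\omega-1)\pi_kx_{A_k}-o(U)-O(1)\ge(\omega-1)\sqrt N/2>1 .
$$
At $B_k$ the mismatch is $o(U)+O(\pi_{k-1})=o(\pi_k/N)$. At all higher levels it is $O(\pi_k)=o(\pi_{k+1}/N)$. By (P1)–(P3), the claim follows.

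**Step 5: $B_k$ turns off.** Put $u=\lambda^2(t-t_1)$, and consider $t\ge t_1+2\Delta$ with $u\le3$. We claim that $A_k$ and all levels above $k$ stay parked, and again argue by continuity.

The baseline and all lower levels contribute $O(\pi_{k-1})=o(\pi_k/N)$ to each mismatch, however those levels move. By (9) and Step 4, the influence of $A_k$ is
$$
\frac{\pi_k}{2N}\big(1\pm e^{-u}+o(1)\big),
$$
with the plus sign on the other $A_j$ and the minus sign on the $B_j$. Integration by parts in (9) shows that the influence of $B_k$ on any $A_j$ is at least $-\frac{\pi_k}{2N}(1-e^{-u}+o(1))$, and has magnitude $O(\pi_k/N)$. For $j>k$ we obtain
$$
\sigma_{A_j}\ge\frac{\pi_k}{N}\big(e^{-3}-o(1)\big)>\vartheta_j+2 .
$$
All mismatches are $O(\pi_k)$, so (P2) and (P3) hold at higher levels. By (I3),
$$
\xi_{A_k}\ge(\omega-1)\pi_kx_{A_k}-O(\pi_k/N)>1.
$$
This proves the claim.

Write $v=1-x_{B_k}$. By (I3) and the definition of $\delta_{B_k}$,
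$$
\xi_{B_k}\le\frac{\pi_k}{4N}-(\omega-1)p_{B_k}v-\frac{\pi_k}{2N}\big(1-e^{-u}-o(1)\big).
$$
This is at most $-1$ for $1\le u\le3$. So $B_k$ is parked at $0$ for $2\le u\le3$. On that interval, (10) gives
$$
c=\frac{\pi_k}{2N}\Big(e^{-u}+1-\int_{t_1}^t\lambda^2e^{-\lambda^2(t-t')}v(t')\,dt'+o(1)\Big).
$$
The integral lies in $[0,1-e^{-u}]$, and $e^{-3}>1/25$. Hence (11) holds. By Step 1, the network is ready in the next state of the run at time $t_1+3/\lambda^2$.

**Step 6: stopping.** In the last state, the baseline satisfies $\sigma^0_{A_j}\ge\vartheta_j+N$ forever for every zero bit $j$. While all agents are parked, $\sigma_i=\sigma^0_i+O(1)$. So (P1)–(P3) hold forever, and every $\xi_i$ has magnitude at least $1$ and points toward the agent's value. Convergence in (A) follows from Lemma 1. ∎

### Proof of Theorem 2

Take $K=N-1$ and a single edge between the cliques. Its endpoint in $\mathcal A$ is the starter, and its endpoint in $\mathcal B$ is idle. Let
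$$
s\equiv0,\qquad \vartheta_k=N^22^{K-k},\qquad S=N^22^K .
$$
By (7), all $\phi_{A_k}$ are equal. So the lowest zero bit always has the highest score, with gap $g=1/2$. The run counts in binary from $0$ to $2^K-1$.

Here $R^2=8$, $\lambda\le2/N$ and $\log M=O(N\log N)$, so Proposition 1 applies. Bit $1$ changes at each of the $2^K-1$ steps. Its last change in the run occurs after time
$$
\frac{3(2^K-2)}{\alpha\gamma\lambda^2}\ge\frac{n^22^{n/2}}{16\alpha\gamma}
$$
for large $n$.

By (3), $c_i<0$ for the $A_k$ and the starter, and $c_i>0$ for all other agents. The final state minimizes every local cost and has zero mismatch. It is therefore the unique solution of $\mathcal P1$. ∎

### Proof of Theorem 3

We reduce from deciding $Q_dv_d\cdots Q_1v_1\,\psi(v)$, which is PSPACE-complete [10]. We pad the formula so that all sizes below are large.

*A rule that evaluates the formula.* For each $i$, use three *main bits*: the variable $v_i$ and two flags recording the answers false and true. Order them by increasing $i$, with $v_i$ below its flags. If no flag is set, let $i=0$ and $b=\psi(v)$. Otherwise let $i$ be the index of the highest set flag and $b$ its answer. Then:

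- if $i=d$, stop;
- if $v_{i+1}=0$ and $b$ does not settle $Q_{i+1}$ (false for $\exists$, true for $\forall$), select $v_{i+1}$;
- otherwise, select the flag with index $i+1$ and answer $b$.

The selected bit is zero. Set it and clear all lower bits.

Suppose all bits with index at most $i$ are zero and no flag is set. By induction on $i$, the rule sets the correct flag of index $i$ before changing any higher bit. Indeed, it evaluates the case $v_i=0$ and, when necessary, the case $v_i=1$. Starting from zero, it therefore stops with the true flag of index $d$ set exactly when the formula is true.

*Computing the selection.* Build a polynomial-size circuit of two-input OR gates, with negations allowed on wires. It has one output literal for each main bit, equal to $1$ exactly when that bit is selected. Give each gate two *work bits* $Y,Y'$, with $Y$ representing its output. Define affine functions of the state, called *guards*:

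- a gate with input literals $\ell,\ell'$ has guard $\ell+\ell'-Y-Y'$, which owns $Y$ and $Y'$;
- a main bit has its output literal as guard, which owns that bit.

Number the guards $D_1,\dots,D_E$ in increasing priority: first those of the main bits, then those of the gates in reverse topological order. Rank all $K$ bits from $1$ to $K$ in the same order, with $Y$ above $Y'$ in each gate. The bit indices of Definition 2 use a different order: first the work bits by increasing rank, then the main bits in their order above.

Consider repeating the following step. Find the nonzero guard of highest priority, set its highest-ranked zero bit, and clear all bits of lower index.

When the work bits start at zero, this evaluates the gates in topological order. A gate sets zero, one or two of its bits, until its guard vanishes and $Y=\ell\vee\ell'$. These steps clear only bits that are already zero. Once all gate guards vanish, the selected main bit is set, which clears the work bits again. Thus the process carries out the rule above. At each step the leading nonzero guard is positive and owns a zero bit. At the end all guards vanish.

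*The program.* Put $N=K^{10}$ and $\Lambda=N^3$. Use one block $K_{r,r}$ for each $r=1,\dots,K$, so that the graph depends only on $n$. Place the $A$-agent of the bit of rank $r$ in block $r$. Set
$$
s(X)=\sum_{e=1}^ED_e(X)\Lambda^{e+1},\qquad \vartheta_j=-4\Lambda^e\quad\text{if guard $e$ owns bit $j$}.
$$

We check that the process is a run with gap $g=1/N$. Since $|D_e|\le2$, a positive leading guard $e$ gives
$$
\Lambda^{e+1}/2\le s\le3\Lambda^{e+1}.
$$
Bits owned by guards of higher priority then have negative scores. For all other bits, $(1-8/\Lambda)s\le\vartheta_j+s\le s$.

Let $k$ be the bit that the process sets. Every other zero bit $j$ with positive score has lower rank, so (7) gives
$$
\frac{z_j}{z_k}\le\Big(1-\frac8\Lambda\Big)^{-1}\Big(1-\frac2{N+2K}\Big)\le1-\frac1N .
$$
Also $gz_k\ge\Lambda^2/(3N)\ge N$. In the last state $s=0$ and every $\vartheta_j\le-N$, as required.

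Finally, $R=O(K^2)$, so $\lambda=O(K^4/N)$ by (2). We can choose $S$ with $\log M=O(K\log N)$. Hence
$$
\lambda^2\log M=O\big(K^9\log N/N^2\big)=o(g).
$$
Proposition 1 applies, and the data are computable in polynomial time. The designated device is the $A$-agent of the true flag of index $d$. ∎

## References

[1] T. Anderson and S. Martínez. Distributed resource allocation with binary decisions via Newton-like neural network dynamics. arXiv:1911.02111, 2019.

[2] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *Proc. SODA*, 2015.

[3] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *Advances in Neural Information Processing Systems*, 2017.

[4] J. Fearnley and R. Savani. The complexity of the simplex method. In *Proc. STOC*, 2015.

[5] J. J. Hopfield and D. W. Tank. "Neural" computation of decisions in optimization problems. *Biological Cybernetics*, 52:141–152, 1985.

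[6] A. A. Middleton. Asymptotic uniqueness of the sliding state for charge-density waves. *Physical Review Letters*, 68:670–673, 1992.

[7] S. Paternain, A. Mokhtari, and A. Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. *SIAM Journal on Optimization*, 29:343–368, 2019.

[8] J. Šíma and P. Orponen. Exponential transients in continuous-time symmetric Hopfield nets. In *Proc. ICANN*, LNCS 2130, pages 806–813, 2001.

[9] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation*, 15:693–733, 2003.

[10] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *Proc. STOC*, 1973.

[11] D. W. Tank and J. J. Hopfield. Simple "neural" optimization networks: an A/D converter, signal decision circuit, and a linear programming circuit. *IEEE Transactions on Circuits and Systems*, 33:533–541, 1986.

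[12] M. van Hecke. Profusion of transition pathways for interacting hysterons. arXiv:2107.06556, 2021.
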